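# Multi-Analyst Differential Privacy for Arbitrary Interactive Mechanisms: Nearly Tight Bounds for Approximate Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Analysts who share a private database would each like the service they would get if they had it to themselves. We study the privacy cost of providing this approximately. Each of $k$ analysts brings an arbitrary interactive mechanism that is $(s_i,\delta_i)$-differentially private, with $\delta_i$ polynomially small. Their queries are interleaved by an adversary, and the database is one of $e^B$ possibilities.

We give a curator that answers each query on arrival and reproduces the law of each analyst's entire stand-alone transcript, up to a factor $e^{\pm\eta}$ and an additive $\delta/k$ on every event. All the answers together are $(\epsilon,\delta)$-differentially private, where $\epsilon\le1$ is a polylogarithmic factor times the Euclidean norm of only the $\lceil B/\eta^2\rceil$ largest shares $s_i$. The remaining analysts enter only through logarithms, and the number of rounds does not enter at all. Approximate forms of the sharing incentive and analyst monotonicity follow for every bounded utility function.

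For histogram databases, under mild conditions on the domain size, the shares and $\delta$, we prove that this cost is optimal up to logarithmic factors. The curator is not computationally efficient.

## 1 Introduction

Differential privacy (DP) [7] limits the total information that a curator may release about a database. When several parties want to study the same data, this limit becomes a budget that they must share. The usual solution gives analyst $i$ a share $s_i$ and a separate mechanism. The shares then compose, so each of $k$ equal analysts receives $\epsilon/k$, or about $\epsilon/\sqrt k$ under advanced composition [8].

Pujol, Wu, Fain and Machanavajjhala [17] asked what a joint mechanism should promise in place of this arrangement. The **sharing incentive** says that no analyst does worse than she would alone. **Analyst monotonicity** and **non-interference** say that a newcomer harms nobody.

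Pujol, Sun, Fain and Machanavajjhala [16] took these requirements online, for linear queries. They observed that the order of the queries can favor one analyst over another, and argued that the exact sharing incentive under pure DP costs a factor polynomial in $k$. They proposed a cache that is subject to this loss, and a scheduler that avoids it by making analysts wait for each other.

Behind this work is a question that has nothing to do with linear queries. Analysts run selection procedures, sparse vector tests and training algorithms, and they measure utility in ways the curator does not know. Suppose each analyst should see, in whatever order the queries arrive, nearly what her own mechanism would have shown her. How large must the total budget be?

We answer this question up to logarithmic factors. Let $B$ be the logarithm of the number of possible databases, and let $\eta$ be the tolerance. For shares $s_1\ge\dots\ge s_k$ put

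$$K=\lceil B/\eta^2\rceil,\qquad \|s\|_K=\Big(\sum_{i\le\min(k,K)}s_i^2\Big)^{1/2}.$$

Under the conditions listed below, the answer is $\|s\|_K$. Composition behaves as usual for the $K$ largest shares and then saturates.

### 1.1 Contributions

- In Section 3 we define *faithful* curators, which approximately reproduce the law of each analyst's stand-alone transcript. Faithfulness gives approximate versions of all three requirements above, for all bounded utilities at once.

- In Section 5 we prove that a faithful curator needs a budget of $\|s\|_K$, up to logarithmic factors, even offline (Theorem 4). The bound is for histograms of $n$ records over at most $2^{\sqrt n}$ cells. It assumes $\epsilon\le1$, $\eta\le1/40$, shares between $C/n$ and $1$, $B\ge C\ln^2n\ln(1/\eta)$, and $\delta$ at most a small multiple of $\epsilon\eta^2$.

- In Section 6 we give our main construction, **Measure and Simulate** (Theorem 8). From a total budget $\epsilon\le1$ it gives *every* analyst a share of order $\epsilon\eta/\sqrt B$, up to a power of $\log(k/\delta)$. It accepts any interactive mechanisms with that privacy parameter and polynomially small $\delta_i$, and it never delays a query. Closeness is multiplicative, so high-probability accuracy guarantees carry over to all $k$ analysts simultaneously.

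- In Section 7 we treat unequal shares and reach the budget $O(\log^{7/2}(100k/\delta))\,\|s\|_K$ whenever this is at most $1$ (Theorem 14).

These results are information-theoretic. They use $\delta>0$ and $\eta>0$, so they lie outside the exact, pure-DP setting of the limit stated in [16].

## 2 Background

**Data Representation.** Databases form a finite set $\mathcal D$ with a symmetric neighbor relation, and $B=\ln|\mathcal D|\ge\ln2$. The upper bounds hold for any such set. The lower bound concerns *histograms* of $n$ records over $N$ cells. There $\operatorname{dist}(x,x')$ is the number of records that must change to turn $x$ into $x'$, neighbors are at distance one, and

$$B\le\min\{n\ln N,\ N\ln(n+1)\}.$$

Throughout, $\|\cdot\|$ is the Euclidean norm.

**Differential Privacy.** Two laws $P,Q$ are *$(\epsilon,\delta)$-close* if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for all events $E$. Their total variation distance is then at most $\epsilon+\delta$.

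An *interactive mechanism* specifies the law of its next answer given the database and the transcript so far, including the current query. This covers mechanisms with hidden state. After a transcript of probability zero, the law is fixed arbitrarily. We assume finite message sets and a bounded number of rounds. Neither size appears in our bounds.

**Definition 1.** An interactive mechanism is $(\epsilon,\delta)$-DP if, for every adaptive querying strategy, its transcripts on any two neighbors are $(\epsilon,\delta)$-close.

The next theorem combines basic and advanced composition [8, 11] with their extension to interleaved interactions [12, 21].

**Theorem 1 (Concurrent composition).** *Let interactive $(s_i,\delta_i)$-DP mechanisms run with independent coins, with their queries interleaved adaptively. The combination is $(\sum s_i,\sum\delta_i)$-DP. For every $\delta'\in(0,1)$ it is also*

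$$\Big(\sqrt{2\ln(1/\delta')\textstyle\sum s_i^2}+\textstyle\sum s_i^2,\ \ \delta'+\sum\delta_i\Big)\text{-DP}.$$

**Answering Many Queries.** The median mechanism [18] and private multiplicative weights [10] keep a public model of the data and pay only when the model is wrong. The median mechanism (see [3]) and boosting for queries [8] handle real-valued queries of low sensitivity, with error of order $\sqrt B/\epsilon$ up to logarithms. These are the closest earlier results, and the idea that only $B$ units of information can ever be learned comes from this line of work.

Later work treats convex minimization [20] and estimators on subsamples [9]. For online linear queries there are now mechanisms competitive with the best offline factorization [14, 15]. Target charging [5] applies to general private algorithms, but saves budget only on outputs that miss a designated target. To our knowledge, no earlier result reproduces the transcripts of arbitrary interleaved interactive mechanisms for less than the cost of composing them.

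**Probabilistic Tools.** We use Chernoff bounds, optional stopping at bounded times, and the following standard fact. For a distribution $\nu$, write $\nu(\phi)$ for the mean of $\phi$ under $\nu$.

**Lemma 2.** *Let $\phi_g:U\to[-1,1]$ be functions on a finite set, indexed by a random $g$. For every $j$ there are $g_1,\dots,g_j$ such that every distribution $\nu$ on $U$ satisfies*

$$\frac1j\sum_{l\le j}|\nu(\phi_{g_l})|\le\mathbb E_g|\nu(\phi_g)|+2\sqrt{2\ln|U|/j}.$$

*Proof.* Draw the $g_l$ independently. By symmetrization, the expected largest deviation is at most twice the Rademacher complexity. Contraction removes the absolute values. The supremum over $\nu$ is then attained at a point mass, and Massart's finite class bound applies. See [19, Chapter 26] for these three steps. ∎

## 3 Problem Formulation

### 3.1 Setting

There are $k$ analysts. Analyst $i$ has a share $s_i$ and an interactive $(s_i,\delta_i)$-DP mechanism $M_i$, whose description the curator knows. Her first query may select among many algorithms, so she need not commit to an analysis in advance.

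At each time a scheduler picks an analyst, she submits a query, and the curator must answer at once. The scheduler may use everything said so far, but it eventually lets each analyst finish. The curator must be $(\epsilon,\delta)$-DP against the scheduler and all the analysts acting together.

### 3.2 Desiderata

**Definition 2 (Faithfulness).** A curator is *$(\eta,\gamma)$-faithful* if the following holds for every database $x$ and every analyst $i$ who chooses her queries from her own transcript and coins. Whatever the scheduler and the other analysts do, her transcript is $(\eta,\gamma)$-close to the transcript she would obtain alone from $M_i(x)$.

Faithfulness allows the answers of different analysts to be correlated. This freedom is the source of all our savings.

**Lemma 3.** *Let $U_i\in[0,1]$ be any function of the database and of the transcript of such an analyst. Let $u_i$ be its mean when she is alone, and $u_i(\mathcal S)$ its mean when an $(\eta,\gamma)$-faithful curator serves a set $\mathcal S\ni i$. Then for all $\mathcal S,\mathcal S'\ni i$,*

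$$e^{-\eta}(u_i-\gamma)\le u_i(\mathcal S)\le e^\eta u_i+\gamma,\qquad u_i(\mathcal S)\ge e^{-2\eta}u_i(\mathcal S')-2\gamma.$$

*Proof.* Apply closeness to the events $\{U_i>t\}$ and integrate over $t\in[0,1]$. The last inequality follows from the first two. ∎

The first inequality is an approximate sharing incentive. The last is approximate analyst monotonicity, and hence approximate non-interference. The second is useful when $U_i$ is a loss, such as the indicator that some answer is inaccurate.

### 3.3 Independent Mechanisms

Running every $M_i$ separately is $(0,0)$-faithful. By Theorem 1 it costs about $(\sum_{i\le k}s_i^2)^{1/2}$. This is our baseline.

### 3.4 Problem Statement

**Problem 1.** Given the shares and the tolerances, find the least $\epsilon$ such that every choice of $M_1,\dots,M_k$ admits an $(\epsilon,\delta)$-DP, $(\eta,\gamma)$-faithful curator.

## 4 Motivating Example

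This section gives intuition and is not used in the proofs.

A natural curator keeps a public guess $\hat x$ and answers from $M_i(\hat x)$. When an analyst's transcript is about to drift too far from the correct law, it switches her to the real data and improves the guess.

Suppose all analysts ask the same long sequence of weakly informative queries. If they come one after another, the first few trigger corrections and the rest benefit. Now let them take turns. All $k$ transcripts drift together and reach the limit at the same time. Past answers cannot be withdrawn, so every analyst must be switched, and the curator pays for all $k$.

Checking each answer separately does not help. An analyst may read a histogram one cell per round, with her whole share available in every round. Small errors in many rounds then add up to a large error in her transcript.

The curator therefore needs to learn from the combined drift of all analysts, well before any one of them reaches her limit. It also needs to give more attention to those who approach it. Section 6 does both.

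## 5 Limitations of Faithful Curators

**Theorem 4 (Lower bound).** *There are absolute constants $c_0,C>0$ with the following property. Let $\mathcal D$ be the histograms of $n$ records over $N$ cells, where $2\le N\le2^{\sqrt n}$. Suppose that*

$$0<\eta\le\tfrac1{40},\quad B\ge C\ln^2n\,\ln\tfrac1\eta,\quad 1\ge s_1\ge\dots\ge s_k\ge\tfrac Cn,\quad 0<\epsilon\le1,\quad\delta\le c_0\epsilon\eta^2.$$

*If every choice of one-round, one-bit, $(s_i,0)$-DP mechanisms admits an $(\epsilon,\delta)$-DP, $(\eta,\eta)$-faithful curator, then*

$$\epsilon\ge\frac{c_0\,\|s\|_K}{\ln n\,\sqrt{\ln(1/\eta)\ln(3k)}}.$$

The proof hides many secret bits in the database, so that flipping one bit changes few records while distant secrets give distant databases. It then shows that faithful answers would reveal too much about the secret.

Lipschitz queries on codes were used for pure-DP lower bounds by De [6]. The Fourier step adapts an idea of McGregor et al. [13]. Case 3 below spreads bits over an expander, as in [1]. We write $d_H$ for Hamming distance.

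**Lemma 5 (Encoding).** *There is an absolute $c_1>0$ with the following property. Let $2\le N\le2^{\sqrt n}$ and $0<\epsilon\le1$, and let $m$ be an integer with $1\le m\le c_1\min\{B/\ln^2n,\ \epsilon^2n^2\}$. Then there are histograms $x_u$, for $u\in\{\pm1\}^m$, with*

$$\frac{\min\{d_H(u,u'),\sqrt m\}}{8\epsilon}\le\operatorname{dist}(x_u,x_{u'})\le\frac{33\,d_H(u,u')}{\epsilon}.$$

*Proof.* Taking $c_1$ small makes $n$ as large as we need. It also gives $m\le N/2$ and $m\le n^{3/2}$. It suffices to prove the upper bound when $d_H=1$.

Suppose $h2^d\le N$ and $ha\le n$. A word of $h$ symbols, each of $d$ bits, can be stored by reserving $2^d$ cells for each position and placing $a$ records in the cell named by its symbol. Unused records go to a fixed cell. Distances between the resulting histograms are $a$ times the Hamming distances between words.

*Case 1: $m\le\epsilon n$.* Store $u$ itself, with $d=1$ and $a=\lfloor1/\epsilon\rfloor$.

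In the remaining cases $m>\epsilon n$. Put

$$h=\min\{n,\lfloor N/2\rfloor\},\quad d=\lfloor\log_2(N/h)\rfloor,\quad a=\lfloor n/h\rfloor,\quad\Delta=1/(\epsilon a).$$

The bound on $B$ in Section 2 gives $B\le4h(\ln n+d)$. Therefore

$$m\le\frac{4c_1h(\ln n+d)}{\ln^2n}\le8c_1hd,\qquad\Delta\sqrt m\le h,\qquad\Delta\ge\frac h{\epsilon n}.\tag{1}$$

*Case 2: $\Delta\ge600\ln n$.* Identify $\{\pm1\}^m$ with $\mathbb F_2^m$, and encode by a random $h\times m$ matrix with independent entries. Each entry is uniform in $\mathbb F_2^d$ with probability $\Delta/h$, and zero otherwise. Except with probability $me^{-\Delta/3}$, every column has at most $2\Delta$ nonzero entries. This gives the upper bound.

Fix a vector of weight $r\ge1$, and let $t=\min\{r\Delta/h,d\}$. The symbols of its image vanish independently, each with probability

$$p_0=2^{-d}+(1-2^{-d})(1-\Delta/h)^r.$$

We have $1-p_0\ge\min\{t,1\}/4$ and $p_0\le2^{1-t}$. The probability that at most $h\min\{t,1\}/8$ symbols are nonzero is therefore at most $e^{-ht/192}$. For $t\le6$ this is a Chernoff bound. For $t>6$ it follows from $2^hp_0^{h/2}\le2^{-ht/4}$.

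Summing over all nonzero vectors gives a failure probability of at most

$$\sum_{r\ge1}m^re^{-r\Delta/192}+2^me^{-hd/192}<\tfrac12,$$

by (1). So some matrix has sparse columns and maps every vector of weight $r$ to a word of weight at least $\min\{r\Delta,h\}/8\ge\Delta\min\{r,\sqrt m\}/8$. Multiplying by $a$ gives the lower bound.

*Case 3: $\Delta<600\ln n$.* Here $m>\epsilon n>h/(600\ln n)$, so (1) forces $d\ge3\ln n$ when $c_1$ is small. It follows that $h=n$, $a=1$, $1/\epsilon<600\ln n$ and $m\le8c_1nd/\ln^2n$.

Let each coordinate of $u$ pick $D=\lceil32/\epsilon\rceil$ positions independently and uniformly. The symbol at a position lists the bits of the coordinates that picked it. A position is picked $mD/n\le d/6$ times in expectation, and so more than $d$ times with probability at most $2^{-d}\le n^{-2}$.

Now take $r\le\lceil\sqrt m\rceil$ coordinates. Each of their $rD$ picks repeats an earlier one with conditional probability at most $rD/n$. They cover fewer than $rD/2$ positions with probability at most $(4rD/n)^{rD/2}\le n^{-2r}$, because $4rD/n\le n^{-1/8}$ for large $n$. There are at most $n^{3r/2}$ such sets.

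Hence for some choice of picks all the symbols fit, and any $r$ coordinates cover at least $(D/2)\min\{r,\sqrt m\}$ positions. Both bounds follow. ∎

**Lemma 6 (Guessing the secret).** *Let $u$ be uniform in $\{\pm1\}^m$. Let $u'\in\{\pm1\}^m$ be the output of an algorithm that is $(\epsilon',\delta')$-DP with respect to flipping one bit of $u$. Then for $\rho\in[0,1]$,*

$$\mathbb E\,\rho^{d_H(u,u')}\le\delta'+\exp\Big(-\frac{(1-\rho)m}{1+e^{\epsilon'}}\Big).$$

*Proof.* Let $W_j$ be $\rho$ raised to the number of disagreements among the first $j$ coordinates. Fix all bits of $u$ except $u_j$. Then $W_{j-1}$ is a $[0,1]$-valued function of the output. Applying privacy and averaging gives

$$\mathbb E[W_{j-1};u_j'=u_j]\le e^{\epsilon'}\,\mathbb E[W_{j-1};u_j'\ne u_j]+\delta'.$$

So $\mathbb E[W_{j-1};u'_j\ne u_j]\ge(\mathbb EW_{j-1}-\delta')/(1+e^{\epsilon'})$, and

$$\mathbb EW_j-\delta'\le\Big(1-\frac{1-\rho}{1+e^{\epsilon'}}\Big)(\mathbb EW_{j-1}-\delta').$$

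Iterate from $W_0=1$. ∎

**Lemma 7.** *Assume the hypotheses of Theorem 4. Let $\zeta\in[2\eta,1/20]$ and $A=A(\zeta)=(1+e^{33})\ln(2/\zeta^2)$. If $j\le k$ and $m$ is an integer with $A\le m\le\min\{\zeta^2j/9,\ c_1B/\ln^2n\}$, then*

$$\epsilon>\frac{s_j\sqrt{m/A}}{320\,\zeta}.$$

*Proof.* Let $\tilde\epsilon$ be the smaller of $1$ and the right-hand side. Suppose for contradiction that $\epsilon\le\tilde\epsilon$.

We have $m\le c_1\tilde\epsilon^2n^2$. If $\tilde\epsilon=1$, this follows from $B\le n^{3/2}$. Otherwise it follows from $s_jn\ge C$, since $\zeta^2A$ is bounded by an absolute constant. Take the encoding of Lemma 5 with parameter $\tilde\epsilon$.

*The mechanisms.* Choose $\omega\in(0,\pi/4]$ with $\cos2\omega=\rho:=1-A/m$. Then $\omega\le\sqrt{A/m}$. For $g$ uniform in $\{\pm1\}^m$, define $\phi_g(u)=\cos(\omega\langle g,u\rangle)$. Fix $g_1,\dots,g_j$ by Lemma 2. The error term there is at most $3\sqrt{m/j}\le\zeta$. Moreover,

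$$|\phi_g(u)-\phi_g(u')|\le2\sqrt{A/m}\,\min\{d_H(u,u'),\sqrt m\}\le16\tilde\epsilon\sqrt{A/m}\,\operatorname{dist}(x_u,x_{u'}).$$

Put $L_1=16\tilde\epsilon\sqrt{A/m}$. Let $f_l(x)$ be $\min_u\{\phi_{g_l}(u)+L_1\operatorname{dist}(x,x_u)\}$, clipped to $[-1,1]$. This function is $L_1$-Lipschitz, and $f_l(x_u)=\phi_{g_l}(u)$.

For $l\le j$, let $M_l$ output a sign with mean $10\zeta f_l(x)$. Both signs have probability at least $1/4$, so $M_l$ is pure DP with parameter $20\zeta L_1\le s_j\le s_l$. The other mechanisms are constant.

*What faithfulness implies.* Run the curator on $x_u$ for uniform $u$, and call its answers $b=(b_1,\dots,b_j)$. Given $u$, each $b_l$ is within total variation distance $2\eta\le\zeta$ of $M_l(x_u)$. Since $\mathbb E_u\phi_g(u)^2=(1+\rho^m)/2\ge1/2$, we get

$$\mathbb E[b_l\,\phi_{g_l}(u)]\ge5\zeta-2\zeta=3\zeta.\tag{2}$$

*What privacy implies.* Let $\nu_b$ be the posterior of $u$ given $b$, and draw $u'$ from it. By group privacy, $u'$ is a $(33,\delta')$-DP function of $u$, where $\delta'=33e^{33}\delta/\tilde\epsilon\le\zeta^2/2$. Lemma 6 gives $\mathbb E\rho^{d_H(u,u')}\le\zeta^2$.

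Given $b$, the points $u$ and $u'$ are independent draws from $\nu_b$. Therefore

$$\mathbb E_{b,g}\,\nu_b(\phi_g)^2\le\mathbb E_{b,g}\big|\nu_b(e^{\mathrm i\omega\langle g,\cdot\rangle})\big|^2=\mathbb E\,e^{\mathrm i\omega\langle g,u-u'\rangle}=\mathbb E\,\rho^{d_H(u,u')}\le\zeta^2.$$

By the choice of the $g_l$,

$$\frac1j\sum_l\mathbb E[b_l\,\phi_{g_l}(u)]\le\mathbb E_b\,\frac1j\sum_l|\nu_b(\phi_{g_l})|\le2\zeta.$$

This contradicts (2). ∎

*Proof of Theorem 4.* We show that for every $j\le\min(k,K)$,

$$j\,s_j^2\le C'\epsilon^2\ln^2n\,\ln(1/\eta),\tag{3}$$

with $C'$ absolute. Dividing by $j$ and summing then proves the theorem.

First we bound $s_1$. Let $r=\lceil2/s_1\rceil\le n$. Let $M_1$ output a sign with mean $\min\{x_1,r\}/r-1/2$, where $x_1$ is the count in the first cell. This mechanism is $(s_1,0)$-DP. There are two databases at distance $r$ on which its outputs have total variation distance $1/2$. The curator's outputs on them are at distance at least $1/2-4\eta\ge2/5$, and at most $r(\epsilon+\delta)\le6\epsilon/s_1$. So $s_1\le15\epsilon$.

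Put $j(\zeta)=18A(\zeta)/\zeta^2$, which is continuous and decreasing. The bound on $s_1$ gives (3) when $j$ is below the constant $j(1/20)$.

For larger $j$, take the least $\zeta\in[2\eta,1/20]$ with $j(\zeta)\le j$, and let

$$m=\lfloor\min\{\zeta^2j/9,\ c_1B/\ln^2n\}\rfloor.$$

Both terms of the minimum are at least $2A$, the second by the hypothesis on $B$. So $m\ge A$. If $\zeta>2\eta$, the first term equals $2A$ and attains the minimum. If $\zeta=2\eta$, then $\zeta^2j\le4\eta^2K\le8B$. In both cases $m=\Omega(\zeta^2j/\ln^2n)$. Since $A=O(\ln(1/\eta))$, Lemma 7 gives (3). ∎

## 6 Measure and Simulate

Fix $\eta\in(0,1/2]$ and $\delta\in(0,1)$, and put

$$\Gamma=100k/\delta,\qquad\ell=\ln\Gamma,\qquad\Lambda=B+\ell.$$

**Theorem 8 (Equal shares).** *Let every $M_i$ be $(s,\delta_0)$-DP with $s>0$ and $\delta_0\le(s/\Gamma)^3$. Suppose that*

$$\epsilon:=21000\,\ell^3\,\frac{s\sqrt{B+\ell}}{\eta}\le1.$$

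*Then Measure and Simulate (Algorithm 1) is $(\epsilon,\delta/2)$-DP and $(\eta,\delta/k)$-faithful.*

The curator never runs an analyst's mechanism on the real data. It handles each query in three phases.

- It **predicts** the square roots of the answer probabilities, using a public distribution $\pi$ on databases.
- It **measures** the error of this prediction with Gaussian noise and updates $\pi$. Prediction and measurement are repeated many times, with a small step size.
- It **simulates** the answer by sampling from the averaged prediction.

Errors are magnified in two ways before they are measured. An answer whose probability is off by a noticeable *factor* is magnified, which makes the final guarantee multiplicative. An analyst who has accumulated more error is also magnified, as with exponential weights in online load balancing [2]. The accumulated error depends on the private database. The curator therefore tracks it for every candidate database and places the weight inside the function being measured.

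Set

$$\lambda=\frac{16\ell}\eta,\qquad\alpha=\frac1{4\lambda},\qquad\tau=\frac{\alpha^2}\ell,\qquad w(v)=\frac\Lambda{k\tau}\exp\Big(\frac{\min\{v,\alpha^2\}}\tau\Big).$$

Let $J=\lceil w(\alpha^2)\,\Gamma^2|\mathcal D|\rceil$. For $a\ge0$ and $c>0$, define

$$\psi(u)=\int_0^u\min\{e^{\lambda|v|},\Gamma\}\,dv,\qquad\Psi(a,c)=c\,\psi(a/c-1).$$

We apply $\Psi$ to vectors coordinate by coordinate.

> **Algorithm 1: Measure and Simulate**, on database $x$
>
> Initialize $\pi$ uniform on $\mathcal D$, and $v_i(z)=0$ for every analyst $i$ and every $z\in\mathcal D$.
>
> When analyst $i$ submits a query:
>
> 1. For each $z$, let $p_z$ be the law of the next answer of $M_i(z)$ given her transcript. Let $F(z)=(\sqrt{p_z(y)})_y$. Discard the answers $y$ that are impossible under every $z$.
> 2. Repeat the following *step* $J$ times.
>    - (a) Put $g(z)=\sqrt{w(v_i(z))}$.
>    - (b) For each $y$, let $c_y>0$ solve $\sum_z\pi(z)g(z)\Psi(F(z)_y,c_y)=0$.
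>    - (c) Put $r(z)=\Psi(F(z),c)/\sqrt J$ and $G(z)=g(z)r(z)$.
>    - (d) Measure $O=G(x)+\xi$, where $\xi$ is a fresh standard Gaussian vector.
>    - (e) Multiply each $\pi(z)$ by $\exp(-\|O-G(z)\|^2/4)$ and normalize. Add $\|r(z)\|^2$ to each $v_i(z)$.
> 3. Let $\bar c$ be the average of the $J$ vectors $c$. Answer $y$ with probability $q(y)=\bar c_y^2/\|\bar c\|^2$.

The real database is read only in line 2(d). Everything else is computed from the queries, the answers and the measurements.

**Lemma 9 (Properties of $\Psi$).**

1. *$\Psi(a,c)$ has the sign of $a-c$, and $|a-c|\le|\Psi(a,c)|\le\Gamma|a-c|$.*
2. *As a function of $c$, $\Psi$ is continuous and strictly decreasing, and tends to $\Gamma a$ as $c\to0$. Its square is convex in $c$.*
3. *$\Psi$ is $\Gamma$-Lipschitz in $a$. If $|a-a'|\le\kappa a$ and $2\kappa\lambda\le1$, then*
$$|\Psi(a,c)-\Psi(a',c)|\le3|a-a'|+6\lambda\kappa|\Psi(a,c)|.$$

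*Proof.* Write $u=a/c-1$. Then $\partial_a\Psi=\psi'(u)\in[1,\Gamma]$, which gives part 1 and the Lipschitz bound. Also $\partial_c\Psi=\psi(u)-(1+u)\psi'(u)<0$. The limit holds because $\psi'(u)=\Gamma$ for $u\ge\eta/16$. The function $|\Psi|$ is the perspective of the convex function $|\psi(\cdot-1)|$, so it and its square are convex.

For the last inequality, suppose first that $u\le1$, so that $a\le2c$. Replacing $a$ by $a'$ moves $u$ by at most $2\kappa\le1/\lambda$. Along the way, $\psi'$ is at most $3\psi'(u)\le3(1+\lambda|\psi(u)|)$. The claim follows from $|a-a'|\,|\psi(u)|\le2\kappa|\Psi(a,c)|$.

If $u>1$, then $\Psi(a,c)\ge\Gamma c(u-1/2)\ge\Gamma a/4$. The difference is then at most $\Gamma\kappa a\le4\kappa\Psi(a,c)$. ∎

By parts 1 and 2, line 2(b) has a unique solution, and it is at most $\max_zF(z)_y$. Thus $\|F(z)-c\|^2\le|\mathcal D|$. By the choice of $J$, at every step and for every $z$,

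$$\|G(z)\|\le1,\qquad\|r(z)\|^2\le\tau,\qquad\sum_{z'}\pi(z')G(z')=0.\tag{4}$$

### 6.1 Faithfulness

Nothing in this subsection uses the privacy of the $M_i$. The scheduler and the analysts may behave arbitrarily, and may even know $x$.

Line 2(e) multiplies $\pi$ by the square root of the likelihood. The first part of the next proof is the standard argument for such fractional posteriors [22, 23].

**Lemma 10 (Total error).** *With probability at least $1-1/\Gamma$, at the end of the run,*

$$\sum_{\text{steps}}\|G(x)\|^2\le16\Lambda,\qquad\sum_iw(v_i(x))\le\frac{33\Lambda}\tau,\qquad\max_iv_i(x)\le\alpha^2.$$

*Proof.* Let $Z=1/\pi(x)$ and $D_z=G(z)-G(x)$. One step multiplies $Z$ by

$$\sum_z\pi(z)\exp\big(\langle\xi,D_z\rangle/2-\|D_z\|^2/4\big).$$

The conditional mean of this factor is

$$\sum_z\pi(z)e^{-\|D_z\|^2/8}\le1-\frac1{16}\sum_z\pi(z)\|D_z\|^2\le1-\frac{\|G(x)\|^2}{16}.$$

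The first inequality uses $\|D_z\|\le2$. The second uses the fact that $G$ has mean zero under $\pi$.

So $Z\exp(\sum\|G(x)\|^2/16)$ is a supermartingale that starts at $e^B$. Since $Z\ge1$, Markov's inequality gives the first claim.

By (4), a step increases $w(v_i(x))$ by at most

$$w(v_i(x))\big(e^{\|r(x)\|^2/\tau}-1\big)\le2\|G(x)\|^2/\tau.$$

The weights initially sum to $\Lambda/\tau$, so the second claim follows from the first. The third follows from the second, because $w(\alpha^2)=\Gamma\Lambda/(k\tau)>33\Lambda/\tau$. ∎

Define *hybrid $i$* to be the same experiment, except that analyst $i$'s answers are drawn from $p_x$ in place of $q$.

**Lemma 11 (Closeness).** *For each $i$, the real experiment and hybrid $i$ are $(\eta,11/\Gamma)$-close.*

*Proof.* Let $R_t$ be the product of $p_x(y)/q(y)$ over analyst $i$'s first $t$ answers. Since $q(y)>0$ whenever $p_x(y)>0$, this is the density process of the hybrid with respect to the real experiment. We show that it stays near $1$.

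Stop the experiment just before one of her answers if $v_i(x)>\alpha^2$. Stop it just after one of her answers if $|R_t-1|>\eta/2$. Let $d_t^2$ be the increase of $v_i(x)$ during her round $t$. It is known before the answer is drawn, and $\sum d_t^2\le\alpha^2$ over the answered rounds.

*One round.* Consider an answered round. Lemma 9 gives

$$\|F(x)-\bar c\|\le\|\Psi(F(x),\bar c)\|\le d_t.$$

Hence $\sigma=\|\bar c\|$ is within $d_t\le\alpha$ of $1$. Put $u=F(x)_y/\bar c_y-1$. Then $\mathbb E_q\psi(u)^2\le d_t^2/\sigma^2\le2d_t^2$.

Now let $\hat u=\sqrt{p_x(y)/q(y)}-1=\sigma u+\sigma-1$. We have $|\hat u|/2\le\frac23|u|+\frac13\cdot\frac32d_t$. Also $\psi(\frac32d_t)\le\frac32d_te^{3/8}$, because $\lambda d_t\le1/4$. Convexity of $\psi^2$ yields

$$\mathbb E_q\,\psi(\hat u/2)^2\le3d_t^2.\tag{5}$$

*A potential.* Let $\theta=\lambda/8$, so that $\theta\eta/2=\ell$. Define $\Phi(R)=\cosh(\theta(R-1))$ for $|R-1|\le\eta/2$, and extend $\Phi$ by its tangent lines.

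Fix $R$ in this interval. For $v\ge0$ we have $\Phi''(R\pm v)\le\theta^2\Phi(R)e^{\theta v}$, and $\Phi''(R\pm v)=0$ when $v>\eta$. So for every $D$,

$$\Phi(R+D)-\Phi(R)-\Phi'(R)D\le\theta^2\Phi(R)\,|D|\min\{|D|,\eta\}\,e^{\theta\min\{|D|,\eta\}}.$$

The increment of $R$ in the round is $D=R\hat u(2+\hat u)$, which has mean zero under $q$. Treating $|\hat u|\le1$ and $|\hat u|>1$ separately, we find

$$|D|\min\{|D|,\eta\}\le16\hat u^2,\qquad e^{\theta\min\{|D|,\eta\}}\le e^{\theta\min\{4|\hat u|,\eta\}}=\psi'(\hat u/4)^2.$$

Since $|\psi(\hat u/2)|\ge\frac14|\hat u|\,\psi'(\hat u/4)$, the Taylor remainder is at most $4\lambda^2\Phi(R)\psi(\hat u/2)^2$. By (5), the conditional mean of $\Phi(R_t)$ is at most $(1+12\lambda^2d_t^2)\Phi(R_{t-1})$.

Thus $\Phi(R_t)\exp(-12\lambda^2\sum_{t'\le t}d_{t'}^2)$ is a supermartingale. The final value $R^*$ of the stopped process therefore satisfies

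$$\mathbb E\,\Phi(R^*)\le e^{12\lambda^2\alpha^2}\le3.$$

*Conclusion.* When $|R-1|>\eta/2$, we have $\Phi(R)\ge\frac34\max\{1,R\}\sinh\ell$. So the second kind of stop has probability at most $4/\sinh\ell\le9/\Gamma$ in each of the two experiments.

By Lemma 10, the first kind has probability at most $1/\Gamma$ in the real experiment. It has probability at most $2/\Gamma$ in the hybrid, since the density is below $2$ at that moment.

If neither stop occurs, the final density lies in $[1-\eta/2,1+\eta/2]\subseteq[e^{-\eta},e^\eta]$. ∎

### 6.2 Privacy

An interactive mechanism need not divide its budget among its rounds. The sparse vector technique, for example, does not. The next lemma shows that along a typical transcript the round-by-round differences still have a small sum of squares.

**Lemma 12 (Variation along a transcript).** *Let $M$ be $(s,\delta_0)$-DP, with $s\le1/4$ and $\delta_0\le(s/\Gamma)^3$. Fix neighbors $x,x'$ and any querying strategy. Let $p_t,p_t'$ be the laws of answer $t$ under $x,x'$ given the transcript, and let*

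$$E_t=\Big\{y:\big|\sqrt{p'_t(y)}-\sqrt{p_t(y)}\big|>3s\sqrt{p_t(y)}\Big\}.$$

*With probability at least $1-18/\Gamma$ over the interaction with $M(x)$,*

$$\sum_t\big\|\sqrt{p_t}-\sqrt{p'_t}\big\|^2\le6s^2\ell\qquad\text{and}\qquad\sum_t(p_t+p'_t)(E_t)\le\frac{s^2}{\Gamma^2}.\tag{6}$$

*Proof.* Let $P,P'$ be the two laws of the transcript. We work under $\bar P=(P+P')/2$. Since $P\le2\bar P$, it is enough to bound the failure probability by $9/\Gamma$.

Let $X_t=(P-P')/(P+P')$, evaluated on the first $t$ rounds. This is a $\bar P$-martingale with $X_0=0$. Say that it *exits* when first $|X_t|>s$.

For the event $A$ of an upward exit,

$$\delta_0\ge P(A)-e^sP'(A)\ge\big(1+s-e^s(1-s)\big)\bar P(A)\ge s\bar P(A).$$

The downward case is symmetric, so $\bar P(\text{exit})\le2\delta_0/s$.

Before the exit, write $X=X_{t-1}$. The next answer has law $\bar p=\frac{1+X}2p_t+\frac{1-X}2p'_t\ge(p_t+p'_t)/3$. If an answer does not cause an exit, then $\sqrt{p'_t/p_t}$ lies between $\frac{1-s}{1+s}$ and $\frac{1+s}{1-s}$, so the answer is not in $E_t$.

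The second sum in (6), stopped at the exit, therefore has mean at most $3\bar P(\text{exit})\le6\delta_0/s$. It exceeds $s^2/\Gamma^2$ with probability at most $6/\Gamma$.

Before the exit, the conditional variance of $X_t$ is

$$\frac{(1-X^2)^2}4\sum_y\frac{(p_t(y)-p'_t(y))^2}{\bar p(y)}\ge\frac{(1-s^2)^2}{2(1+s)}\big\|\sqrt{p_t}-\sqrt{p'_t}\big\|^2\ge\frac13\big\|\sqrt{p_t}-\sqrt{p'_t}\big\|^2.$$

Let $V_t$ be the first sum in (6) up to round $t$. Put $\chi(X)=2-X^2/s^2$, which lies in $[1,2]$ before the exit. The variance bound shows that the conditional mean of $\chi(X_t)$ is at most $\chi(X_{t-1})\exp(-(V_t-V_{t-1})/(6s^2))$. Hence

$$\chi(X_t)\exp\big(\min\{V_t/(6s^2),\ell\}\big),$$

stopped at the exit, is a supermartingale that starts at $2$.

Its final value is at least $-\Gamma/s^2$ if there is an exit, and is positive otherwise. It is at least $\Gamma$ if there is no exit and the first bound in (6) fails. That last event thus has probability at most $2/\Gamma+2\delta_0/s^3$.

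The three failure probabilities add up to at most $8/\Gamma+4/\Gamma^3\le9/\Gamma$. ∎

Put $L=10s\sqrt\ell$ and $\mu=16L\ell\sqrt\Lambda/\alpha$. The hypothesis of Theorem 8 gives $2\mu\sqrt\ell\le\epsilon\le1$. In particular $s\le1/4$, $6s\lambda\le1$ and $L\ell/\alpha\le1$.

**Lemma 13 (Sensitivity).** *Assume the hypotheses of Theorem 8, and fix neighbors $x,x'$. In a run on $x$, with probability at least $1-48k/\Gamma$,*

$$\sum_{\text{steps}}\|G(x)-G(x')\|^2\le\mu^2.$$

*Proof.* In hybrid $i$, the rest of the system acts as a querying strategy for $M_i(x)$, so Lemma 12 applies. By Lemma 11, analyst $i$'s real transcript violates (6) with probability at most $(18e^\eta+11)/\Gamma\le47/\Gamma$. Assume from now on that (6) holds for every analyst and that the event of Lemma 10 holds.

Let $r^i(z)$ be the concatenation of the vectors $r(z)$ over all of analyst $i$'s steps. Apply part 3 of Lemma 9, with $\kappa=3s$ outside $E_t$ and with the Lipschitz bound on $E_t$. Each round has $J$ steps, each scaled by $1/\sqrt J$. The triangle inequality and $\|r^i(x)\|\le\alpha$ give

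$$\|r^i(x)-r^i(x')\|\le3\sqrt{6s^2\ell}+18\lambda s\alpha+\Gamma\cdot\frac s\Gamma\le L.$$

At any time, $\sqrt{v_i(z)}$ is the norm of a prefix of $r^i(z)$. So $\sqrt{v_i(x)}$ and $\sqrt{v_i(x')}$ never differ by more than $L$.

The function $\ln\sqrt{w(v)}$ is $(\ell/\alpha)$-Lipschitz in $\sqrt v$. At every step, therefore,

$$g(x')\le e\,g(x),\qquad|g(x)-g(x')|\le\frac{2L\ell}\alpha\,g(x).$$

Write $G(x)-G(x')=g(x')(r(x)-r(x'))+(g(x)-g(x'))r(x)$. The weights only increase over time, so Lemma 10 gives

$$\Big(\sum_{\text{steps}}\|G(x)-G(x')\|^2\Big)^{1/2}\le eL\sqrt{\frac{33\Lambda}\tau}+\frac{2L\ell}\alpha\sqrt{16\Lambda}\le\mu.$$

The last step uses $\tau=\alpha^2/\ell$ and $\ell\ge4$. ∎

*Proof of Theorem 8.* Suppose analyst $i$ uses only her own transcript and coins. Then her transcript in hybrid $i$ has exactly the stand-alone law. Faithfulness follows from Lemma 11, since $11/\Gamma\le\delta/k$.

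For privacy, fix an adversary and an ordered pair of neighbors $x,x'$. Add all the measurements $O$ to the transcript. Given the past, only their laws depend on the database. With $D=G(x)-G(x')$ at each step, the privacy loss in a run on $x$ is

$$\sum\langle\xi,D\rangle+\frac12\sum\|D\|^2.$$

For every $t>0$, the variable $\exp(t\sum\langle\xi,D\rangle-\frac{t^2}2\sum\|D\|^2)$ has mean one. Take $t=\sqrt{2\ell}/\mu$. By Markov's inequality, the probability that both $\sum\|D\|^2\le\mu^2$ and $\sum\langle\xi,D\rangle>\mu\sqrt{2\ell}$ is at most $1/\Gamma$.

With Lemma 13, the loss is at most $\mu\sqrt{2\ell}+\mu^2/2\le\epsilon$, except with probability $49k/\Gamma\le\delta/2$. This implies $(\epsilon,\delta/2)$-DP. ∎

### 6.3 Utility and Trade-offs

Theorem 8 gives each analyst a share $s=\epsilon\eta/(21000\,\ell^3\sqrt{B+\ell})$, however many queries the others ask and in whatever order. For histograms over $N$ cells this is at least $\epsilon\eta/\sqrt N$, up to logarithms. If all the mechanisms read the data through one known statistic, $\mathcal D$ may be taken to be the range of that statistic, which can make $B$ much smaller.

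A constant $\eta$ is enough for accuracy guarantees. Suppose each analyst chooses her queries from her own transcript, and that alone, analyst $i$ would receive an unacceptable answer with probability $\beta_i$. By Lemma 3, the probability that *any* analyst receives one is at most $e^\eta\sum_i\beta_i+\delta$.

Faithfulness also hides the other analysts from such an analyst. Any two ways in which they might behave give her $(2\eta,3\delta/k)$-close transcripts. This is a form of the many-to-one analyst privacy discussed in [4].

The mechanism has real costs. It enumerates $\mathcal D$, and its constants are large. It improves on independent mechanisms only when $k$ exceeds $B/\eta^2$ by a polylogarithmic factor. If all analysts want only counting queries, a single instance of private multiplicative weights can be more accurate.

## 7 Unequal Shares

An analyst with a large share is cheaper to serve directly than to simulate. Serving the $K$ largest directly and simulating the rest matches the lower bound.

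**Theorem 14 (Arbitrary shares).** *Let $\eta\in(0,1/2]$, $\delta\in(0,1)$ and $s_1\ge\dots\ge s_k>0$. Let $M_i$ be an interactive $(s_i,\delta_i)$-DP mechanism with $\delta_i\le(s_i\delta/(100k))^3$. If*

$$\epsilon:=30000\,\ln^{7/2}(100k/\delta)\,\|s\|_K\le1,$$

*then there is an $(\epsilon,\delta)$-DP, $(\eta,\delta/k)$-faithful curator.*

*Proof.* Run $M_i(x)$ directly for $i\le K$. Apply Theorem 1 with $\delta'=\delta/4$. These mechanisms together are $(3\sqrt\ell\,\|s\|_K,\ \delta/2)$-DP.

If $k>K$, serve the remaining analysts by Algorithm 1 with $s=s_K$. We have $s_K\sqrt B/\eta\le s_K\sqrt K\le\|s\|_K$ and $B+\ell\le2\ell B$. By Theorem 8, this part is $(29700\,\ell^{7/2}\|s\|_K,\ \delta/2)$-DP. The first bound of Theorem 1 combines the two parts.

The analysts served directly see exactly their stand-alone laws. For the others, Lemma 11 still applies, because it allows the rest of the system to depend on $x$. ∎

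Under the hypotheses of Theorems 4 and 14, the answer to Problem 1 with $\gamma=\delta/k$ is therefore $\|s\|_K$, up to factors polylogarithmic in $n$, $k$, $1/\eta$ and $1/\delta$. For $k$ equal shares $s$, it is

$$\widetilde\Theta\Big(s\cdot\min\big\{\sqrt k,\ \sqrt B/\eta\big\}\Big).$$

## 8 Conclusion

We have determined, up to logarithms and in the stated parameter range, the budget needed to give every analyst a close copy of her own private mechanism. The lower bound uses one-bit mechanisms that are all known in advance. The upper bound allows arbitrary interactive mechanisms in adversarial order. So in the worst case over mechanisms, interaction and interleaving together cost only a polylogarithmic factor, and no analyst has to wait.

The tolerance $\eta$ decides how much can be saved. When $\eta$ is about $\sqrt{B/k}$, independent mechanisms are essentially optimal. When it is constant, only about $B$ of the shares count. It remains open to find the exact logarithmic factors, and to find broad classes of mechanisms for which the simulation can be made efficient.

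## References

[1] N. Alon, J. Bruck, J. Naor, M. Naor, R. Roth. Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. *IEEE Trans. Inf. Theory*, 1992.

[2] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM*, 1997.

[3] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.

[4] E. Cohen, T. Dick, H. Kaplan, R. Kohen, A. Kulesza, K. Nissim, U. Stemmer. Continual differential privacy versus retroactivity. arXiv:2611.39725, 2026.

[5] E. Cohen, X. Lyu. The target-charging technique for privacy analysis across interactive computations. *NeurIPS*, 2023.

[6] A. De. Lower bounds in differential privacy. *TCC*, 2012.

[7] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

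[8] C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. *FOCS*, 2010.

[9] V. Feldman, T. Steinke. Generalization for adaptively-chosen estimators via stable median. *COLT*, 2017.

[10] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

[11] P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.

[12] X. Lyu. Composition theorems for interactive differential privacy. *NeurIPS*, 2022.

[13] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. *FOCS*, 2010.

[14] A. Nikolov, H. Tang. Private online release of adaptive linear queries. arXiv:2611.05602, 2026.

[15] A. Nikolov, H. Tang, J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. *STOC*, 2026.

[16] D. Pujol, A. Sun, B. Fain, A. Machanavajjhala. Multi-analyst differential privacy for online query answering. arXiv:2212.09884, 2022.

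[17] D. Pujol, Y. Wu, B. Fain, A. Machanavajjhala. Budget sharing for multi-analyst differential privacy. *PVLDB*, 2021.

[18] A. Roth, T. Roughgarden. Interactive privacy via the median mechanism. *STOC*, 2010.

[19] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[20] J. Ullman. Private multiplicative weights beyond linear queries. *PODS*, 2015.

[21] S. Vadhan, W. Zhang. Concurrent composition theorems for differential privacy. *STOC*, 2023.

[22] S. Walker, N. L. Hjort. On Bayesian consistency. *J. Royal Statistical Society B*, 2001.

[23] T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.
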